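# The Range of Majority Illusions in Continuum Scale-Free Percolation

Claude

*Autonomous unpublished manuscript*

*A network is in Majority-majority illusion when most of its nodes see the globally rarer color as the majority color among their neighbors. We study continuum scale-free percolation, with a node colored red when its degree exceeds $k$. An illusion was known to occur with high probability for one choice of the five parameters. We give a criterion for arbitrary parameters, which leaves out only two tie cases and an explicit band of thresholds $k$. For fixed dimension and exponents with finite mean degree, we then locate both ends of the interval of illusion-producing thresholds up to an additive error that vanishes as the edge density grows. At every sufficiently large density, at most two values of $k$ remain undecided.*

## 1 Introduction

**Table 1.** Limiting probability of `Mm` illusion. The last three rows assume $\min\{\alpha,\alpha\beta\}>d$. Here $D$ is the limiting degree, $\tau$ and $a$ are defined in (1), $K$ and $L$ in (4), and $c_*$ in (8).

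| Parameters | Limit | Result |
|---|---|---|
| $d=2$, $\alpha=4$, $\beta=0.505$, $\lambda=1/(10201\pi^3)$ | **1** for $k=10$ | [1, Th. 3.6] |
| the same | **1** for $2\le k\le4\cdot10^9$ | Cor. 3.4 |
| $\min\{\alpha,\alpha\beta\}\le d$ | **0** for all $k$ | Th. 3.1 |
| $\mathbb P(D=0)>\frac12$ | **0** for all $k$ | Th. 3.1 |
| $\mathbb P(D=0)<\frac12$, $\mathbb P(D>k)\ne\frac12$, $\lvert\sqrt k-\sqrt K\rvert\ge\sqrt{2L}$ | **1** if $\mathbb P(D>k)<\frac12$ and $k<K$, else **0** | Th. 3.1 |
| $d,\alpha,\beta$ fixed, $a+k$ large, $k$ outside an $o(1)$ margin at both ends | **1** if $2^{1/\tau}a+\frac{\tau-1}2<k<2^{1/(\tau-1)}a+c_*$, else **0** | Th. 3.5 |

Well-connected people are seen by many others, so an opinion that they share can look dominant while being rare. Lerman, Yan and Wu [2] named this the *majority illusion*. Venema-Los, Christoff, Donderwinkel and Grossi [1] brought local convergence to its study. For continuum scale-free percolation (CSFP) with a degree-threshold coloring, they exhibited one parameter choice at which most nodes are deceived with probability tending to 1. They left open the question that we take up here: *for which parameters does this happen?*

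**Contribution.** Table 1 lists the results. Theorem 3.1 treats arbitrary parameters with explicit constants, apart from two tie cases and a band of $O(\sqrt{KL}+L)$ thresholds. It contains the CSFP theorem of [1].

Theorem 3.5 is our main result. For fixed $d,\alpha,\beta$ with finite mean degree and growing edge density, it shrinks the band to width $o(1)$. The endpoints are asymptotic to the median degree of a node and the median degree of a neighbor. Given the degree distribution, the geometry enters their formulas only through the constant $c_*$. Remark 1 also corrects a statement of [1] on Erdős–Rényi graphs.

**Related work and modeling choices.** Other work asks which graphs admit an illusion [3] and how hard this is to decide [4]. Local convergence was applied to the friendship paradox in [5]. We use the model of [6, 7], its local limit from [8], and the coloring of [1]. The reduction to the root of the limit graph and the weight law of its neighbors are also taken from [1].

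The proof in [1] applies Markov's inequality to the number of blue neighbors. This requires most neighbors to be red, whereas at the upper end of the range about half of them are. The function $H$ below is a version of the binomial formula of [2], which treats neighbors as independent. In CSFP they are dependent, and the dependence affects the variance of the local vote at leading order.

We handle this with an Edgeworth expansion. Its linear term follows the idea of Bahadur's representation of quantiles [12]. Independent edges smooth the distribution, an effect that Zhang and Xia [13] used for subgraph counts.

## 2 Preliminaries

### 2.1 Graphs and Majority Illusions

**Definition 1** ([1, 3]). Let the nodes of a finite graph be red or blue. A node is under *majority illusion* if one color has a strict majority among its neighbors and the other has a strict majority in the graph. The graph is in *Majority-majority illusion* (`Mm` illusion) if this holds for more than half of its nodes.

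Throughout, $k\ge0$ is an integer, and a node is red exactly when its degree exceeds $k$.

### 2.2 Large Random Graphs

**The model.** Let $d\ge1$ be an integer and $\alpha,\beta,\lambda>0$. The nodes of $\boldsymbol G_n$ form a unit-rate Poisson process in $[0,n]^d$. They carry independent Pareto($\beta$) weights, meaning $\mathbb P(W>t)=t^{-\beta}$ for $t\ge1$. Nodes of weights $W,W'$ at distance $r$ are joined independently with probability $1-\exp(-\lambda WW'/r^\alpha)$. Let $P_n$ be the probability that $\boldsymbol G_n$ is in `Mm` illusion. All five parameters stay fixed as $n\to\infty$.

We call the model *sparse* if $\min\{\alpha,\alpha\beta\}>d$. In that case, with $v_d$ the volume of the unit ball, put
$$\tau=\frac{\alpha\beta}d>1,\qquad a=v_d\,\Gamma\Big(1-\frac d\alpha\Big)\lambda^{d/\alpha}\frac{\tau}{\tau-1}.\tag{1}$$

**Theorem 2.1** ([8]). *In the sparse case, $\boldsymbol G_n$ converges locally in probability to the same model on $\mathbb R^d$, rooted at an extra node $o$ placed at the origin with an independent weight.*

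Let $D$ be the degree of $o$, and let $S$ be its number of red neighbors minus its number of blue neighbors. Set
$$\rho_k=\mathbb P(D>k),\qquad r_k=\mathbb P(S>0).$$
Both are nonincreasing in $k$. Both events are determined by the 2-ball of $o$. So the proportions of red nodes and of nodes seeing a red majority converge in probability to $\rho_k$ and $r_k$. Hence
$$\begin{aligned}P_n&\to1&&\text{if }\rho_k<\tfrac12<r_k,\\ P_n&\to0&&\text{if }\rho_k,r_k\text{ are both above or both below }\tfrac12.\end{aligned}\tag{2}$$

**Rescaling.** From now on the weight of a node in the sparse model means $x=W^{d/\alpha}$, and we divide positions by $a^{1/d}$. The nodes $v=(y,x)$ other than $o$ then form a Poisson process $\mathcal P$ of intensity $a\mu$, where $\mu=dy\,\tau x^{-\tau-1}dx$ on $\mathbb R^d\times[1,\infty)$. The connection probability becomes
$$p\big((y,x),(y',x')\big)=1-\exp\big(-\lambda_0(xx')^{\alpha/d}/|y-y'|^\alpha\big),$$
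where $\lambda_0=\lambda a^{-\alpha/d}$ depends only on $d,\alpha,\beta$. Polar coordinates give $\int p\,dy'=xx'(\tau-1)/\tau$, and so $\int p(v,z)\mu(dz)=x_v$.

Let $X$ be Pareto($\tau$) and $X^*$ be Pareto($\tau-1$). A root of weight $w$ has $\operatorname{Poi}(aw)$ neighbors, whose weights are independent copies of $X^*$. Thus $D\sim\operatorname{Poi}(aX)$, with mean $\bar D=a\tau/(\tau-1)$.

Write $N_v$ for the number of neighbors of $v$ other than $o$. A neighbor $v$ of $o$ is red exactly when $N_v\ge k$. For bounded $F$, the Mecke formula [9] gives
$$\mathbb E\Big[\sum_{v\sim o}F(x_v,N_v)\,\Big|\,x_o=w\Big]=aw\,\mathbb E\,F\big(X^*,\operatorname{Poi}(aX^*)\big).\tag{3}$$

**Sums of indicators.** Let $\Phi$ be the standard normal distribution function.

**Theorem 2.2** ([10, 11]). *Let $N$ be a sum of independent Bernoulli variables, with mean $m$, variance $\nu\ge1$ and third cumulant $\kappa_3$. For an integer $j$ put $\ell=(m-j+\frac12)/\sqrt\nu$. Then, with an absolute implied constant,*
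$$\mathbb P(N\ge j)=\Phi(\ell)+\frac{\kappa_3}{6\nu^{3/2}}(\ell^2-1)\Phi'(\ell)+O(1/\nu).$$

By taking limits, this extends to infinite sums of finite mean and to an additional independent Poisson summand. Taking differences gives $\mathbb P(N=j)=\nu^{-1/2}\Phi'(\ell)+O(1/\nu)$. In particular, point probabilities are $O(\nu^{-1/2})$, and consecutive ones differ by $O(1/\nu)$.

## 3 Majority Illusions in Scale-Free Percolation

Section 3.1 outlines the argument. Section 3.2 treats arbitrary parameters, and Section 3.3 derives the sharp endpoints. The expansion used there is proved in Appendix A.

### 3.1 Proof Strategy

The number $\rho_k$ is explicit, so by (2) the task is to find where $r_k$ crosses $\frac12$.

We first color the neighbors of $o$ by their weights instead of their degrees. This makes their colors independent, and it rarely produces an unfavorable change if the threshold is shifted by a little more than $\sqrt k$.

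To locate the crossing within $o(1)$ we need $r_k$ to precision $o(a^{-1/2})$. For this we condition on all nodes except the neighbors of $o$ whose color is in doubt, and compute the conditional mean and variance of their vote.

### 3.2 The Case of Arbitrary Parameters

In the sparse case let
$$H(q)=\mathbb P\big(\operatorname{Bin}(D,q)>D/2\big).$$
This function is continuous and strictly increasing, with $H(\frac12)<\frac12$ and $H(1)=\mathbb P(D\ge1)$. If $\mathbb P(D=0)<\frac12$, there is therefore a unique $q_*\in(\frac12,1)$ with $H(q_*)=\frac12$. Define
$$K=a\,q_*^{-1/(\tau-1)},\qquad L=\log\big(700(K+1)\bar D^2\big).\tag{4}$$

**Theorem 3.1.**

1. *If the model is not sparse, or if it is sparse and $\mathbb P(D=0)>\frac12$, then $P_n\to0$ for every $k$.*
2. *Suppose that the model is sparse, $\mathbb P(D=0)<\frac12$, $\rho_k\ne\frac12$ and $|\sqrt k-\sqrt K|\ge\sqrt{2L}$. Then $P_n\to1$ if $\rho_k<\frac12$ and $k<K$. Otherwise $P_n\to0$.*

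The proof uses two lemmas on the sparse model. Put $q(t)=\mathbb P(aX^*>t)=\min\{1,(a/t)^{\tau-1}\}$, so that $q(K)=q_*$.

**Lemma 3.2.** *For every $t>0$,*
$$-\bar D\,\mathbb P(\operatorname{Poi}(t)<k)\le r_k-H(q(t))\le\bar D\,\mathbb P(\operatorname{Poi}(t)\ge k).$$

*Proof.* Call a neighbor $v$ of $o$ heavy if $ax_v>t$. Heavy neighbors form a strict majority with probability $H(q(t))$. If they do and red neighbors do not, then some heavy neighbor is blue. By (3), the expected number of heavy blue neighbors is at most $\bar D\,\mathbb P(\operatorname{Poi}(t)<k)$. For the other bound, count red neighbors that are not heavy. ∎

**Lemma 3.3.** *If $\mathbb P(D=0)<\frac12$, then $a>0.1$, $K\ge2^{1/\tau}a-2\sqrt a$, and $|H(q)-\frac12|\ge0.03\,|q-q_*|$ for all $q\in[0,1]$.*

*Proof.* If $a\le0.1$, then $\mathbb P(D\ge1)\le\mathbb E\min\{1,aX\}\le a(1+\log(1/a))<\frac12$. This proves the first claim.

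Given $X$, the variable $2\operatorname{Bin}(D,q)-D$ has mean $aX(2q-1)$ and variance $aX$. Cantelli's inequality gives $H(q)>\frac12$ when $2q-1\ge a^{-1/2}$. Hence $2q_*\le1+a^{-1/2}$, and
$$K\ge aq_*^{-1/\tau}\ge2^{1/\tau}a/(1+a^{-1/2})\ge2^{1/\tau}a-2\sqrt a.$$

For the last claim it suffices to show $H'\ge0.03$ wherever $0.4\le H\le0.6$. Write $H=\mathbb E H_D$, where $H_j(q)=\mathbb P(\operatorname{Bin}(j,q)>j/2)$. If $a<1$, then
$$H'\ge\mathbb P(D=1)\ge\mathbb P(X\le2)\min_{0.1\le t\le2}te^{-t}>0.04.$$
For $a\ge1$ we use the Moore–Shannon inequality $q(1-q)H_j'\ge H_j(1-H_j)$, valid for every increasing event [14]. If $q\le\frac12$, then $H_j\le\frac12$, so $H'\ge2H\ge0.8$. If $q\ge\frac12$, then $H_j\ge\frac14$ for $j\ge1$, so $H'\ge\mathbb P(D\ge1)-H\ge0.4-e^{-1}>0.03$. ∎

*Proof of Theorem 3.1.* For part 1, first suppose that the model is not sparse. In the original coordinates, a given node connects to a node of random weight at large distance $r$ with probability at least $cr^{-\min\{\alpha,\alpha\beta\}}\ge cr^{-d}$. Every point of the box is a corner of a subcube of side $n/2$. Its degree therefore dominates a Poisson variable whose mean tends to infinity, uniformly in its position and weight.

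So the proportion of blue nodes tends to 0 in probability. Each blue node has at most $k$ neighbors, so the same holds for the proportion of nodes with a blue neighbor. Thus $P_n\to0$.

If instead $\mathbb P(D=0)>\frac12$, then with probability tending to 1 most nodes are isolated, and these are not under illusion.

For part 2, note that $\bar D>\frac12$, $L>5$, $K>a$ and $\min\{1,\tau-1\}\ge a/\bar D>0.1/\bar D$. Put
$$\Delta=\frac{0.0015}{(K+1)\bar D},\qquad\text{so that}\qquad\bar De^{-L}<\Delta<0.003.$$

*Suppose that $\sqrt k\le\sqrt K-\sqrt{2L}$.* Then $K>10$ and $K-k\ge\sqrt{2KL}$. Take $t=K-1$. The Chernoff bound gives $\mathbb P(\operatorname{Poi}(t)<k)\le e^{-L}$.

If $t\ge a$, then $q(t)-q_*\ge(\tau-1)/(2K)$, so $H(q(t))\ge\frac12+\Delta$ by Lemma 3.3. If $t<a$, then $H(q(t))=H(1)\ge1-e^{-9}>\frac12+\Delta$. In both cases Lemma 3.2 gives $r_k>\frac12$, and (2) applies.

*Suppose that $\sqrt k\ge\sqrt K+\sqrt{2L}$.* Take $t=(\sqrt K+1)^2$. Then $k\ge t+\sqrt{2tL}+L/2$, so Bernstein's inequality gives $\mathbb P(\operatorname{Poi}(t)\ge k)\le e^{-L}$. Since $t\ge K+1$,
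$$q_*-q(t)\ge\frac{\min\{1,\tau-1\}}{2(K+1)}.$$
The two lemmas give $r_k\le\frac12-\Delta+\bar De^{-L}<\frac12$. Lemma 3.3 also gives $t\ge2^{1/\tau}a+1$. As $2^{1/\tau}a\le2K$,
$$\rho_k\le\mathbb P(aX>t)+e^{-L}\le\frac12-\frac1{4K+2}+e^{-L}<\frac12.$$
Now (2) gives $P_n\to0$. ∎

Let $a_0\approx0.267$ be the solution of $\int_1^\infty e^{-a_0x}x^{-2}dx=\frac12$.

**Corollary 3.4.**

1. *For $d=2$, $\alpha=4$, $\beta=0.505$ and $\lambda=1/(10201\pi^3)$, we have $P_n\to1$ for all $2\le k\le4\cdot10^9$.*
2. *Fix $d$, $\alpha>d$ and $a$, and let $\tau>1$ determine $\beta,\lambda$ through (1). If $a\le a_0$, then $P_n\to0$ for all $\tau$ and $k$. If $a>a_0$ and $k\ge2a$, then $P_n\to1$ for all $\tau$ close enough to 1.*

*Proof.* Let $Y_j$ be the $j$-th arrival time of a unit-rate Poisson process. For a Pareto($\kappa$) variable $X_\kappa$,
$$\mathbb P(\operatorname{Poi}(aX_\kappa)\ge j)=\mathbb E\min\{1,(a/Y_j)^\kappa\}.\tag{5}$$
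In particular, $\rho_k<\mathbb E[a/Y_{k+1}]=a/k\le\frac12$ when $k\ge2a$.

In part 1 we have $a=1$, $\tau=1.01$ and $\bar D=101$. Also $\mathbb P(D=0)\le1.01\int_1^\infty e^{-x}x^{-2}dx<0.19$. Moreover $H_j(0.8)\ge0.64$ for all $j\ge1$, directly for $j\le3$ and by Cantelli's inequality for $j\ge4$. Hence $H(0.8)>\frac12$, and $4.9\cdot10^9<1.25^{100}<K<2^{100}$. Thus $\sqrt{2L}<14$, and Theorem 3.1 applies.

In part 2, $\mathbb P(D=0)>\int_1^\infty e^{-ax}x^{-2}dx$, which settles $a\le a_0$. If $a>a_0$, choose $q<1$ with $H(q)>\frac12$ at $\tau=1$. By continuity, $q_*<q$ for $\tau$ near 1. Then $K$ grows exponentially in $1/(\tau-1)$ and $L=O(\log K)$, so Theorem 3.1 applies again. ∎

### 3.3 The Large-Degree Case

Fix sparse $d,\alpha,\beta$. Constants may now depend on them. Let $s=2^{1/(\tau-1)}$, the median of $X^*$.

Give the root weight $w$. Mark each $v\in\mathcal P$ with $b_v=1$ if $v\sim o$ and $b_v=0$ otherwise, and extend $\mu$ to these marks. On $\{b=1\}$, the measure $\mu$ has density $h(y,x)=\tau x^{-\tau-1}p(o,(y,x))$. Define
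$$\begin{gathered}g(z)=2\int h(y,s)\,p((y,s),z)\,dy,\qquad\psi(z)=b_z\operatorname{sgn}(x_z-s)+g(z),\\ \zeta(v)=\int p(v,z)\psi(z)\,\mu(dz).\end{gathered}\tag{6}$$
The function $\psi$ measures the influence of a node on $S$. Its first term is the node's own vote, and $g$ accounts for the neighbors of $o$ that it turns red. Set
$$\Sigma^2=\int\psi^2d\mu,\qquad U=\int\big[2hg\zeta-\partial_x(h\zeta^2)\big](y,s)\,dy,\qquad T=\int\psi^3d\mu+6U.\tag{7}$$
These are functions of $w$ that do not involve $a$ or $k$. Evaluating them at $w=X$, put
$$c_*=\frac\tau2-\frac{s}{\tau-1}\cdot\frac{\mathbb E\big[(3\Sigma^2+T)/(6\Sigma^3)\big]}{\mathbb E[X/\Sigma]}.\tag{8}$$

**Theorem 3.5.** *Fix $d,\alpha,\beta$ with $\min\{\alpha,\alpha\beta\}>d$, and fix $0<\eta<\min\{\frac{\tau-1}2,\frac14\}$. Let*
$$k_-=2^{1/\tau}a+\frac{\tau-1}2,\qquad k_+=2^{1/(\tau-1)}a+c_*.$$
*Suppose that $a+k$ is sufficiently large in terms of $d,\alpha,\beta,\eta$, and that $k$ is at distance at least $(a+k)^{-\eta}$ from both $k_-$ and $k_+$. Then $P_n\to1$ if $k_-<k<k_+$, and $P_n\to0$ otherwise.*

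The main ingredient is the following expansion. Its dependence on $w$ matters because the weight of the root is heavy-tailed.

**Proposition 3.6.** *For all $w\ge1$ we have $w/2\le\Sigma^2<\infty$ and $|T|\le Cw\Sigma^2$. Fix $A,\kappa>0$. As $a\to\infty$, uniformly for $|k-sa|\le A$ and $1\le w\le\sqrt a$,*
$$\mathbb P(S>0\mid x_o=w)=\frac12+\frac{\mathbb E[S\mid x_o=w]-\frac12-\frac{T}{6\Sigma^2}}{\Sigma\sqrt{2\pi a}}+O\Big(a^\kappa\Big(\frac w{\sqrt a}\Big)^{3/2}\Big).\tag{9}$$

*Proof of Theorem 3.5.* Both variables averaged in (8) are $O(\sqrt X)$, so $c_*$ is finite.

Let $j=ta+O(1)$ with $t>1$ fixed. Dropping the minimum in (5) costs an exponentially small error. Stirling's formula then gives
$$\mathbb P(\operatorname{Poi}(aX_\kappa)\ge j)=a^\kappa\frac{\Gamma(j-\kappa)}{\Gamma(j)}+O(e^{-ca})=\Big(\frac a{j-(\kappa+1)/2}\Big)^\kappa+O(a^{-2}).$$
For $k=k_-+O(1)$, the choice $\kappa=\tau$, $j=k+1$ yields
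$$\rho_k-\tfrac12=\frac{\tau}{2^{1+1/\tau}a}\big(k_--k+O(1/a)\big).\tag{10}$$
For $k=sa+O(1)$, the choice $\kappa=\tau-1$, $j=k$ and (3) yield
$$\mathbb E[S\mid x_o=w]=w\,\frac{\tau-1}s\Big(sa+\frac\tau2-k\Big)+O(w/a).\tag{11}$$

Now average (9) over $w=X$. Fix $\eta'$ with $\eta<\eta'<\min\{\frac{\tau-1}2,\frac14\}$. The second term on the right of (9) is $O(\sqrt{w/a})$ for all $w$. So the event $\{X>\sqrt a\}$ contributes $O(a^{-\tau/2})$ to its average, and likewise to the average of the left side. Also
$$\mathbb E\big[(X/\sqrt a)^{3/2};\,X\le\sqrt a\big]=O\big(a^{-\min\{\tau,3/2\}/2}\log a\big).$$
Taking $\kappa$ small in (9) and using (8) and (11), we obtain, for $k=k_++O(1)$,
$$r_k-\tfrac12=\frac{(\tau-1)\,\mathbb E[X/\Sigma]}{s\sqrt{2\pi a}}\big(k_+-k+O(a^{-\eta'})\big).\tag{12}$$

Let $a$ be large, so that $k_-<k_+$. For every $k$ allowed in the theorem, (10), (12) and monotonicity show that $\rho_k-\frac12$ has the sign of $k_--k$, and that $r_k-\frac12$ has the sign of $k_+-k$. The claim follows from (2).

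If $a$ is bounded and $k$ is large, then $k>k_+$. Both $\rho_k\le\bar D/k$ and $r_k\le\bar D\,\mathbb P(\operatorname{Poi}(aX^*)\ge k)$ are then below $\frac12$, so $P_n\to0$. ∎

**Remark 1.** The edge to the root, which shifts a neighbor's degree by one, also matters for Erdős–Rényi graphs of mean degree $c$. Color a node of degree $j$ red with probability $\mathbb P(\operatorname{Poi}(x_0)\le j)$. Theorem 3.5 of [1] asserts that the probability of `Mm` illusion tends to 0 for all integers $x_0>c$. Its proof gives a neighbor of the root degree $\operatorname{Poi}(c)$, whereas the correct law is $1+\operatorname{Poi}(c)$.

For $x_0=c+1$ and large $c$, the limit is in fact 1. Let $Z=\operatorname{Poi}(c)-\operatorname{Poi}(c+1)$, with independent terms. It is a limit of integer shifts of Bernoulli sums, so Theorem 2.2 applies. The root is red with probability
$$\mathbb P(Z\ge0)=\tfrac12-\tfrac1{4\sqrt{\pi c}}+O(1/c)<\tfrac12.$$
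Its neighbors are independently red with probability $\mathbb P(Z\ge-1)=\frac12+\frac1{4\sqrt{\pi c}}+O(1/c)$. By the central limit theorem, the probability that it sees a red majority tends to $\Phi(1/(2\sqrt\pi))>\frac12$ as $c\to\infty$. Colored local convergence [1, Prop. 3.3] gives the claim.

## 4 Discussion and Conclusions

The example of [1] has $\tau=1.01$, close to the point where the mean degree diverges. Theorem 3.5 shows that such extreme heterogeneity is not needed. For every sparse $d,\alpha,\beta$ and large $a$, illusions occur for $(2^{1/(\tau-1)}-2^{1/\tau})a+O(1)$ thresholds. At most two thresholds are undecided for each large $a$, and none for $a$ outside a set of density zero.

Some cases remain open. We have not made "sufficiently large" in Theorem 3.5 explicit. Below that level, the band and the two tie cases excluded from Theorem 3.1 are undecided. It would also be useful to have a simpler expression for $c_*$, or a version of Theorem 3.5 that is uniform as $\tau\downarrow1$.

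## Appendix A. Proof of Proposition 3.6

All probabilities are conditional on $x_o=w$.

### A.1 Deterministic bounds

Differentiating $1-\exp(-cx^{\alpha/d})$ shows that $|\partial_x^jp|\le C_jp$ for $x\ge1$. The same inequalities follow for $h$ and $g$. In particular, these functions change by a bounded factor as $x$ varies near $s$.

We have $h\le\tau$ and $\int h(y,s)\,dy\le Cw$. Therefore
$$0\le g(z)\le C\min\{x_z,w\},\qquad\int g\,d\mu\le Cw,\qquad|\psi|\le Cw,\qquad\int|\psi|\,d\mu\le Cw.$$
Thus $\Sigma^2\le Cw^2$. On $\{b=1,\ x>s\}$, which has measure $w/2$, we have $\psi\ge1$. So $\Sigma^2\ge w/2$.

At $(y,s)$, both $|\zeta|$ and $|\partial_x\zeta|$ are at most $C\bar\zeta(y)$, where $\bar\zeta(y)=\int p((y,s),z)|\psi(z)|\mu(dz)\le Cw$. Cauchy–Schwarz gives
$$\int h(y,s)\bar\zeta(y)^2dy\le C\int g\psi^2d\mu\le Cw\Sigma^2.$$
Also $\int(hg)(y,s)\bar\zeta(y)\,dy\le Cw^2\le Cw\Sigma^2$. Hence
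$$|U|+\int|\psi|^3d\mu\le Cw\Sigma^2,\qquad\int\psi^4d\mu\le Cw^2\Sigma^2.\tag{13}$$
This proves the first sentence of the proposition.

### A.2 Conditioning

Assume $|k-sa|\le A$ and $1\le w\le\sqrt a$. Write $Y=\tilde O(B)$ if $\|Y\|_q\le C_{q,\kappa}a^\kappa B$ for all $q\ge1$ and $\kappa>0$, uniformly in $w$, $k$ and any spatial arguments. Such bounds can be multiplied (Hölder), integrated (Minkowski) and passed through conditional expectations (Jensen).

A quantity is *negligible* if it is smaller than every negative power of $a$. The variables below have moments bounded polynomially in $a$, so events of negligible probability can be discarded.

Let $\sigma(t)=1$ for $t\ge k$ and $\sigma(t)=-1$ otherwise. Then $S=\sum_{v\in\mathcal P}b_v\sigma(N_v)$. Put
$$\delta=a^{-1/2}\log a,\qquad I=[s-\delta,s+\delta],\qquad\mathcal C=\{v:b_v=1,\ x_v\in I\}.$$
Then $a\mu(\mathcal C)=\tilde O(w\sqrt a)$, and $g,\psi=O(1)$ on $\mathcal C$.

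Let $\mathcal F$ be generated by the marked points outside $\mathcal C$. It contains no information on edges between points of $\mathcal P$. Define
$$J(F)=\sum_{z\in\mathcal P\setminus\mathcal C}F(z)-a\int_{\mathcal C^c}F\,d\mu,\qquad\xi(v)=a^{-1}J(p(v,\cdot)).$$
Rosenthal's inequality gives $\|J(F)\|_q\le C_q(\sqrt a\|F\|_{L^2(\mu)}+\|F\|_\infty)$. So $\xi(y,x)$ and each of its $x$-derivatives are $\tilde O(a^{-1/2})$ for $x\in I$. The same holds for their suprema over $x\in I$, by integrating one further derivative.

By (3) and Poisson tail bounds, the expected number of neighbors $v\notin\mathcal C$ of $o$ with $\sigma(N_v)\ne\operatorname{sgn}(x_v-s)$ is at most $2aw\,e^{-c\log^2a}$. Thus, off a negligible event,
$$S=\sum_{v\in\mathcal P\setminus\mathcal C}b_v\operatorname{sgn}(x_v-s)+S_{\mathcal C},\qquad S_{\mathcal C}=\sum_{v\in\mathcal P\cap\mathcal C}\sigma(N_v).\tag{14}$$

For a point $v$ inserted into $\mathcal C$, write $N_v=A_v+B_v$, where $A_v$ counts its neighbors in $\mathcal P\setminus\mathcal C$ and $B_v$ those in $\mathcal P\cap\mathcal C$. Given $\mathcal F$, the variable $A_v$ is a sum of independent Bernoulli variables. The variable $B_v$ is independent of it and Poisson, with mean
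$$\bar B_v=a\int_{\mathcal C}p(v,z)\mu(dz)\le C\sqrt a\log a.$$
Set
$$f(v)=\mathbb E[\sigma(N_v)\mid\mathcal F],\qquad f_1(v)=2\,\mathbb P(N_v=k-1\mid\mathcal F).$$

### A.3 The conditional mean

**Lemma A.1.** *Let $M=\mathbb E[S_{\mathcal C}\mid\mathcal F]$. There is a deterministic $M_0$ such that*
$$M=M_0+J(g)+Q+\tilde O(wa^{-1/2}),\qquad Q=-a\int\partial_x(h\xi^2)(y,s)\,dy=\tilde O(w).$$

*Proof.* Scaling in the position variable shows that
$$\int p(1-p)\,d\mu=\chi x,\qquad\int p(1-p)(1-2p)\,d\mu=\chi_3x,$$
where $p=p((y,x),\cdot)$, $\chi=2^{d/\alpha}-1>0$, and $\chi_3$ is a constant. For $v=(y,x)$ with $x\in I$, the first three conditional cumulants of $N_v$ are therefore
$$a(x+\xi(v)),\qquad a(\chi x+\xi_2(v)),\qquad a\chi_3s+\tilde O(\sqrt a).$$
Here $\xi_2=a^{-1}J(p(1-p))+\int_{\mathcal C}p^2d\mu$ satisfies the same bounds as $\xi$.

Fix $y$. Write $h,h',\xi,\xi'$ for values and $x$-derivatives at $(y,s)$, and substitute $x=s-\xi+t/\sqrt a$. Off a negligible event, the range of $t$ contains $[-\frac12\log a,\frac12\log a]$ and lies in $[-2\log a,2\log a]$.

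Put $\omega=\sqrt{\chi s}$ and $e_0=sa-k+\frac12=O(1)$. By Taylor expansion, the argument $\ell$ in Theorem 2.2, taken at $j=k$, satisfies
$$\omega\ell=t+Zt-\sqrt a\,\xi\xi'+a^{-1/2}\Big(e_0-\frac{t^2}{2s}\Big)+\tilde O(1/a).$$
Here $Z=\xi'-(\xi_2(y,s)-\chi\xi)/(2\omega^2)=\tilde O(a^{-1/2})$ does not depend on $t$. With $\Psi(t)=2\Phi(t/\omega)-1$, Theorem 2.2 gives, uniformly for $x\in I$,
$$f(y,x)=\Psi(t)+\Psi'(t)\big(Zt-\sqrt a\,\xi\xi'+a^{-1/2}P(t)\big)+\tilde O(1/a),\tag{15}$$
$$f_1(y,x)=a^{-1/2}\Psi'(t)+\tilde O(1/a),\tag{16}$$
where $P$ is a deterministic quadratic polynomial with bounded coefficients.

Integrate (15) against $h(y,x)\,dx$ over $I$, using $h(y,x)=h+h'(t/\sqrt a-\xi)+\tilde O(h/a)$. Split $\Psi$ as $\operatorname{sgn}+(\Psi-\operatorname{sgn})$. Integrals of the terms with Gaussian tails can be extended to all $t\in\mathbb R$. Up to $\tilde O(ha^{-3/2})$, the contributions are as follows.

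- The term $\operatorname{sgn}t$ gives a deterministic quantity plus $2\int_{s-\xi}^sh(y,x)\,dx$, which is $2h\xi-h'\xi^2$.
- The term $\Psi-\operatorname{sgn}$ is odd. Only $h't/\sqrt a$ survives against it, and the result is deterministic.
- The term $Zt\Psi'(t)$ is odd and of size $\tilde O(a^{-1/2})$, so it gives 0.
- The term $-\sqrt a\,\xi\xi'\Psi'(t)$ gives $-2h\xi\xi'$.
- The term containing $P$ gives a deterministic quantity.

So for some deterministic $m_0(y)$,
$$\int_I(fh)(y,x)\,dx=m_0(y)+2h\xi-\partial_x(h\xi^2)+\tilde O(ha^{-3/2}).\tag{17}$$
The Mecke formula gives $M=a\int_{\mathcal C}f\,d\mu$. Integrate (17) over $y$, and note that $2a\int(h\xi)(y,s)\,dy=J(g)$. ∎

### A.4 The conditional fluctuations

**Lemma A.2.** *We have $S_{\mathcal C}-M=\tilde O(wa^{1/4})$. Moreover,*
$$\operatorname{Var}(S_{\mathcal C}\mid\mathcal F)=V_0+V_1+\tilde O(w^2a^{1/4}),\qquad V_1=4a\int(hg\xi)(y,s)\,dy,$$
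*where $V_0$ is deterministic and $V_0,V_1=\tilde O(w\sqrt a)$.*

*Proof.* The conditional variance of $A_v$ is $a\chi s+\tilde O(\sqrt a)$. Put $F_v(j)=\mathbb E[\sigma(A_v+j)\mid\mathcal F]$. By Theorem 2.2, the first differences of $F_v$ are $\tilde O(a^{-1/2})$ and its second differences are $\tilde O(1/a)$, with the supremum taken over $j$.

Let $\Lambda=a^{1/4}\log^2a$. By the Mecke formula and Poisson tail bounds, off a negligible event all $v\in\mathcal P\cap\mathcal C$ satisfy $|B_v-\bar B_v|\le\Lambda$. Then $S^-\le S_{\mathcal C}\le S^+$, where
$$S^\pm=\sum_{v\in\mathcal P\cap\mathcal C}\sigma(A_v+\bar B_v\pm\Lambda).$$
Given $\mathcal F$, the $A_v$ are independent marks. So each $S^\pm$ is a difference of two independent Poisson variables of total mean $a\mu(\mathcal C)$, and deviates from its conditional mean by $\tilde O(w^{1/2}a^{1/4})$. The two conditional means differ by $\tilde O(w\sqrt a\cdot\Lambda a^{-1/2})=\tilde O(wa^{1/4})$. This proves the first claim.

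For the variance, insert two points $u,v\in\mathcal C$. Let $e_{uv}$ indicate the edge between them, which is not counted in $B_u$ or $B_v$. Given $\mathcal F$, the variables $A_u$, $A_v$, $(B_u,B_v)$ and $e_{uv}$ are independent. The bivariate Mecke formula gives
$$\mathbb E[S_{\mathcal C}^2\mid\mathcal F]=a\mu(\mathcal C)+a^2\iint_{\mathcal C^2}\mathbb E\big[F_u(B_u+e_{uv})F_v(B_v+e_{uv})\mid\mathcal F\big]\,\mu(du)\mu(dv).$$
Since $B_u-\bar B_u=\tilde O(a^{1/4})$, the difference bounds imply
$$F_u(B_u+e_{uv})=f(u)+f_1(u)(B_u-\bar B_u)+R_u+e_{uv}f_1(u)+\tilde O(a^{-3/4}).$$
Here $R_u=F_u(B_u)-f(u)-f_1(u)(B_u-\bar B_u)$ is $\tilde O(a^{-1/2})$ and has conditional mean zero. Up to $\tilde O(a^{-3/4})$, the integrand is therefore
$$f(u)f(v)+f_1(u)f_1(v)\operatorname{Cov}(B_u,B_v)+p(u,v)\big(f_1(u)f(v)+f(u)f_1(v)\big).$$
We have $\operatorname{Cov}(B_u,B_v)=a\int_{\mathcal C}p(u,z)p(v,z)\mu(dz)$. With $\hat g(v)=a\int_{\mathcal C}f_1(u)p(u,v)\mu(du)$, it follows that
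$$\operatorname{Var}(S_{\mathcal C}\mid\mathcal F)=a\int_{\mathcal C}(1+2f\hat g+\hat g^2)\,d\mu+\tilde O(w^2a^{1/4}).$$
By (16), $\hat g(y,x)=g(y,s)+\tilde O(a^{-1/2})$ for $x\in I$. Replacing $\hat g$ by $g(y,s)$ costs $\tilde O(w)$. The only random term left is the one containing $f$. By (17), it equals a deterministic quantity plus $V_1+\tilde O(w)$. ∎

### A.5 The characteristic function

Put $\varepsilon=w/\sqrt a\le1$ and $\theta_0=(aw)^{-1/2}\log a$.

**Lemma A.3.** *There is a real deterministic $V_2=\tilde O(w\sqrt a)$ such that, uniformly for $0\le\theta\le\theta_0$,*
$$\mathbb Ee^{i\theta(S-\mathbb ES)}=e^{-a\Sigma^2\theta^2/2}\Big(1+\theta^2V_2+\frac{(i\theta)^3aT}6\Big)+\tilde O(\varepsilon^{3/2}).$$
*For $\theta_0\le\theta\le\pi$, the left side is uniformly negligible.*

*Proof.* Let $\theta\le\theta_0$. We will use
$$\theta w=\tilde O(\sqrt{w/a})=\tilde O(\varepsilon),\qquad\theta^2w\sqrt a=\tilde O(\varepsilon),\qquad\theta wa^{1/4}=\tilde O(\varepsilon^{1/2}).$$
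Lemma A.2 and Taylor's formula give
$$\mathbb E[e^{i\theta(S_{\mathcal C}-M)}\mid\mathcal F]=1-\tfrac12\theta^2(V_0+V_1)+\tilde O(\varepsilon^{3/2}).$$
By (14) and Lemma A.1, $\mathbb E[S\mid\mathcal F]-\mathbb ES=J(\psi)+Q-\mathbb EQ+\tilde O(wa^{-1/2})$. Consequently
$$\mathbb Ee^{i\theta(S-\mathbb ES)}=\mathbb E\Big[e^{i\theta J(\psi)}\big(1+i\theta(Q-\mathbb EQ)-\tfrac12\theta^2(V_0+V_1)\big)\Big]+\tilde O(\varepsilon^{3/2}).\tag{18}$$

Write
$$\varphi=\mathbb Ee^{i\theta J(\psi)}=\exp\Big(a\int_{\mathcal C^c}(e^{i\theta\psi}-1-i\theta\psi)\,d\mu\Big),\qquad\langle F\rangle=\int_{\mathcal C^c}F\,(e^{i\theta\psi}-1)\,d\mu.$$
Differentiating the characteristic functional of the Poisson process gives, for bounded integrable $F,G$,
$$\mathbb E[e^{i\theta J(\psi)}J(F)]=\varphi\,a\langle F\rangle,$$
$$\mathbb E\big[e^{i\theta J(\psi)}\big(J(F)J(G)-\mathbb E[J(F)J(G)]\big)\big]=\varphi\,\big(a^2\langle F\rangle\langle G\rangle+a\langle FG\rangle\big).$$

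Take each of $F,G$ to be $p((y,s),\cdot)$ or its $x$-derivative. Since $|\psi|\le Cw$ everywhere and $\psi=O(1)$ on $\mathcal C$,
$$\langle F\rangle=i\theta\int F\psi\,d\mu+O(\theta^2w^2+\theta\delta)=i\theta\int F\psi\,d\mu+\tilde O(w/a).$$
The main term is $i\theta\zeta$ or $i\theta\partial_x\zeta$. It is $\tilde O(\sqrt{w/a})$, and so is $\langle FG\rangle$.

Insert the definitions of $Q$ and $V_1$ into (18). The error from $Q$ is $\tilde O\big(\theta aw(w/a)^{3/2}+\theta w\sqrt{w/a}\big)$, and the error from $V_1$ is $\tilde O(\theta^2w^2)$. Both are $\tilde O(\varepsilon^2)$. By (7),
$$\mathbb Ee^{i\theta(S-\mathbb ES)}=\varphi\,\big(1-\tfrac12\theta^2V_0+(i\theta)^3aU\big)+\tilde O(\varepsilon^{3/2}).\tag{19}$$

We have $\theta\|\psi\|_\infty\le Ca^{-1/4}\log a$ and $\int_{\mathcal C}\psi^2d\mu=O(w\delta)=o(\Sigma^2)$. Hence $|\varphi|\le e^{-ca\Sigma^2\theta^2}$. If $a\Sigma^2\theta^2>\log^2a$, the main terms in (19) and in the lemma are both negligible.

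Otherwise, (13) shows that $\theta^3aU$ and $\theta^3a\int|\psi|^3d\mu$ are $\tilde O(\varepsilon)$, and that
$$\varphi=e^{-a\Sigma^2\theta^2/2}\Big(1+\frac{a\theta^2}2\int_{\mathcal C}\psi^2d\mu+\frac{(i\theta)^3a}6\int\psi^3d\mu+\tilde O(\varepsilon^2)\Big).$$
Multiplying out in (19) proves the expansion, with $V_2=\frac12\big(a\int_{\mathcal C}\psi^2d\mu-V_0\big)$.

For $\theta_0\le\theta\le\pi$, condition instead on all positions, all weights and all edges not incident to $o$. This fixes every $N_v$, while the $b_v$ remain independent Bernoulli variables with means $p_v=p(o,v)$. Therefore
$$|\mathbb Ee^{i\theta S}|\le\mathbb E\exp\Big(-(1-\cos\theta)\sum_{v\in\mathcal P}p_v(1-p_v)\Big)\le e^{-caw\theta^2}\le e^{-c\log^2a}.$$
The second inequality uses the Laplace functional and $\int p_v(1-p_v)\mu(dv)=\chi w$. ∎

### A.6 Fourier inversion

For every integer $j$, integrating the Dirichlet kernel gives
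$$\operatorname{sgn}(j-\tfrac12)=\frac1\pi\int_0^\pi\frac{\sin((j-\frac12)\theta)}{\sin(\theta/2)}\,d\theta.$$
Hence
$$\mathbb P(S>0)-\frac12=\frac1{2\pi}\int_0^\pi\frac{\operatorname{Im}\mathbb Ee^{i\theta(S-1/2)}}{\sin(\theta/2)}\,d\theta.$$
The range $\theta\le a^{-3}$ contributes $O(wa^{-2})$, because $\mathbb E|S|\le aw$. The range $\theta\ge\theta_0$ is negligible by Lemma A.3.

Equation (11), whose derivation does not use the proposition, gives $\mathbb ES=O(w)$. On the remaining range, Lemma A.3 therefore yields
$$\operatorname{Im}\mathbb Ee^{i\theta(S-1/2)}=e^{-a\Sigma^2\theta^2/2}\Big(\theta\big(\mathbb ES-\tfrac12\big)-\frac{\theta^3aT}6\Big)+\tilde O(\varepsilon^{3/2}).$$
The term $\theta^2V_2$ drops out because it is real.

Integrating the error against $d\theta/\theta$ over $[a^{-3},\theta_0]$ costs only a factor $O(\log a)$. Within the same error, we may replace $1/\sin(\theta/2)$ by $2/\theta$ and extend the integral of the main term to $(0,\infty)$. Thus
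$$\begin{aligned}\mathbb P(S>0)-\frac12&=\frac1\pi\int_0^\infty e^{-a\Sigma^2\theta^2/2}\Big(\mathbb ES-\frac12-\frac{\theta^2aT}6\Big)d\theta+\tilde O(\varepsilon^{3/2})\\&=\frac{\mathbb ES-\frac12-\frac T{6\Sigma^2}}{\Sigma\sqrt{2\pi a}}+\tilde O(\varepsilon^{3/2}).\end{aligned}$$
This is (9). ∎
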